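\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\warm}{\mathrm{warm}}
\newcommand{\Obj}{\mathsf{Obj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Covering with a Sample:\\ A Short Proof via Warm Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does an online covering algorithm need in order to profit from a random $p$-fraction of its input? Hebbar, Kumar, Levin, Naor, and Panigrahi (2026) obtained the competitive ratio $O(\log(1/p)\log m+\log n)$ for set cover, covering integer programs, and non-metric facility location. They also obtained $O(\log(k/p)\log m+\log n)$ when an adversary replaces $k$ of the samples.

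We give a short, self-contained proof of both bounds for all three problems. There is a single algorithm, and it does not know $k$. It runs a multiplicative update on the sample, adds up the iterates with weights $1,1/2,1/3,\ldots$, and uses the sum to warm-start a multiplicative update on the online input. No random-order algorithm or other black box is invoked, and corruptions are handled by a union bound.
\end{abstract}

\section{Introduction}

An online algorithm often has access to data that resembles its future input, although some of that data may be wrong. The \emph{online algorithms with a sample} (\textsc{oas}) model of Kaplan, Naori, and Raz~\cite{KNR20,KNR22} is one way to study the value of such data. An adversary fixes the input, the algorithm inspects a uniformly random $p$-fraction of it, and the requests then arrive in adversarial order. Argue et al.~\cite{AFGS22} brought the model to minimization problems. Gupta, Kehne, and Levin~\cite{GKL24} obtained the ratio $O(\log(mn)/p)$ for set cover with $m$ sets and $n$ elements.

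Hebbar et al.~\cite{HKLNP26} made the dependence on $1/p$ logarithmic, and showed that the guarantee survives corruption of the sample. For each covering problem, their proof combines three earlier results: an $O(\log(mn))$-competitive random-order algorithm, an $O(\log m)$-competitive fractional algorithm, and an online rounding scheme. With these in hand the uncorrupted case is brief. Corruptions require a further near-uniformity lemma about the conditional distribution of the clean samples, and two nested doubling schemes when $k$ is unknown. This leads to our question: \textsl{can the full theorem be proved directly, from first principles?}

\subsection{Our Results}

We reprove the main theorem of~\cite{HKLNP26} and its robust strengthening, which are Theorems~1.1 and~1.4 there. Below, $m$ counts sets, columns, or facilities, and $n$ counts elements, constraints, or clients.

\begin{theorem}[Covering with a sample]\label{thm:main}
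Set cover, covering integer programs (CIPs), and non-metric facility location have randomized online algorithms with competitive ratio $O(\log(1/p)\log m+\log n)$, given a $p$-sample.
\end{theorem}

\begin{theorem}[Covering with a corrupted sample]\label{thm:robust}
If an adversary inspects the sample and replaces at most $k$ of its entries, the same algorithms have competitive ratio $O(\log(k/p)\log m+\log n)$. They are given neither $k$ nor an estimate of the optimum.
\end{theorem}

The algorithms run in polynomial time and solve no linear programs. Section~\ref{sec:cover} contains the entire proof, which treats the three problems together and relies on no outside theorem. The results of~\cite{HKLNP26} on metric facility location and Steiner tree are separate theorems, and we do not revisit them.

\paragraph{Notation.}
As in~\cite{HKLNP26}, we take $p\le 1/2$ and $k\ge1$. Asymptotic bounds assume $m\ge2$. The sample size $s=pn$ is a positive integer, and $H=\sum_{i=1}^s 1/i\le 1+\ln n$.

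\subsection{Techniques and Overview}

Consider set cover. If a fractional solution covers an element to extent $t$, independent rounding misses it with probability at most $e^{-t}$. We call $e^{-t}$ times the cost of the element's cheapest set its \emph{loss}.

\paragraph{The Sample.}
We run Winnow~\cite{Lit88} on the sample. This gives fractional solutions $w^1,\ldots,w^s$, each of cost $O(\OPT)$, so the sum $z=\sum_i w^i/i$ costs $O(\OPT\log n)$. An element covered by all but $q$ of the iterates is covered by $z$ to extent at least $\ln\frac{s+1}{q+1}$. Its loss is therefore at most \emph{linear} in $q+1$, and Winnow's mistake bound shows that the total loss $B$ under $z$ has expectation $O(\OPT\log m/p)$. This observation replaces the random-order algorithm.

\paragraph{The Online Input.}
Starting from $2z$ plus a uniform vector, we make one multiplicative update per element, with step size proportional to its loss. The usual potential bounds the sum of these losses by $O(\OPT\log m)$. An update costs $t$ times the loss, and the inequality
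\begin{equation}\label{eq:key}
t e^{-t}\le 2\lambda e^{-t}+e^{-\lambda}e^{-t/2}
\end{equation}
bounds the total by $O((1+\lambda)\,\OPT\log m)+e^{-\lambda}B$ for \emph{every} $\lambda\ge0$. We take $\lambda=\ln(1/p)$. Hebbar et al.\ considered warm starts and set them aside, since the sample may reveal nothing about the rest of the optimal solution. Our warm start need not bring us closer to that solution. It only lowers the price of an update per unit of loss.

\paragraph{Corruptions.}
We compare the run on the corrupted sample with a run on the true sample that uses the same coins. The two agree until the first corrupted draw, at time $\tau$. Since $\lambda$ occurs only in the analysis, we may choose $\lambda=\ln(n/\tau)$ after the fact. We never condition on $\tau$, so no near-uniformity lemma is needed, and the algorithm has no reason to guess $k$.

\subsection{Related Work}

\textbf{Covering with Samples or Random Order.}
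The closest work is~\cite{HKLNP26}. We take three ideas from it: trading extra fractional coverage against backup costs, analyzing the sample up to its first corruption, and letting online spending limit the amount spent on the sample's advice. Bounding the backup cost of unseen requests through the next sample comes from~\cite{GKL24}. Our cost-scaled update and its potential follow the LearnOrCover algorithm of Gupta, Kehne, and Levin~\cite{GKL21}. The simplest treatment of the random-order algorithms that we know is by Gupta, Molinaro, and Russo~\cite{GMR25}. It combines a regret theorem for stochastic mirror descent, a stopping-time analysis of the uncovered cost, and a gain function for each problem. Using it in~\cite{HKLNP26} simplifies one of the three black boxes and leaves the other steps in place.

\textbf{Online Covering.}
Multiplicative updates, doubling, and rounding by random thresholds are standard in this area~\cite{AAABN06,AAABN09,BN09}. Representing a client by one covering constraint for each distance is also known; see Bienkowski, Feldkord, and Schmidt~\cite{BFS21}.

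\textbf{Online Learning.}
The first half of the proof of Lemma~\ref{lem:sample} is a weighted form of Winnow's mistake bound~\cite{Lit88}, followed by the standard online-to-batch argument~\cite{Lit89,CCG04}. Our online step is a variant of exponentiated gradient~\cite{KW97} for the exponential loss. Subsampling has been used against adaptive contamination by Blanc et al.~\cite{BLMT22}, and simulating independent draws from a sample without replacement is folklore. Our contributions are the harmonic sum, the use of~\eqref{eq:key} to move $\lambda$ out of the algorithm, and the resulting treatment of corruptions.

\section{Online Covering Problems}\label{sec:cover}

There are $m$ resources with known costs $c_j\ge0$, and an unknown set $X$ of $n$ requests. Write $\cost(y)=\ip{c}{y}$. In a \emph{CIP}, a request $v$ is a constraint $\ip{a_v}{x}\ge1$ with $a_v\in[0,1]^m$. The algorithm maintains a nondecreasing $x\in\mathbb Z_{\ge0}^m$ that satisfies all requests so far, and pays $\cost(x)$. \emph{Set cover} is the case $a_v\in\{0,1\}^m$. In \emph{non-metric facility location}, the resources are facilities and a request is a client $v$ with connection costs $d(j,v)\ge0$. Each client must be connected to an open facility on arrival, and the algorithm pays for openings and connections. Let $\OPT<\infty$ be the optimal cost of serving $X$.

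In the \emph{$p$-sample model}, the algorithm receives $p$ and a uniformly random $s$-subset $S$ of $X$. In the \emph{$(p,k)$-adversarially robust model}, it receives $S'$ in place of $S$, where $S'$ is formed by an adversary who sees $S$ and replaces at most $k$ entries by arbitrary requests. Afterwards any subset of $X$ arrives, for instance $X\setminus S$ or all of $X$. The subset and its order may depend on $S$ and $S'$, but not on the algorithm's coins. An algorithm is $\alpha$-competitive if its expected cost is at most $\alpha\cdot\OPT$.

\paragraph{A Common Description.}
We describe a request $v$ by a number $\kappa_v$ and a \emph{row} $a_v(r)\in[0,1]^m$ for each $r\in[0,\kappa_v)$:
\[
\begin{array}{lll}
\text{CIP and set cover:} & \kappa_v=\min_{j:\,a_{v,j}>0}\, c_j/a_{v,j}, & a_v(r)=a_v;\\[3pt]
\text{facility location:} & \kappa_v=\min_j\,(c_j+d(j,v)), & a_v(r)_j=\ind[d(j,v)\le r].
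\end{array}
\]
Abbreviate $\int_0^{\kappa_v}F(a_v(r))\,dr$ to $\int_v F(a)$. This is a sum of at most $m+1$ terms. For set cover, it is just $F(a_v)$ times the cost of the cheapest set containing $v$. For $y\in\mathbb R^m_{\ge0}$, define
\[
\miss_v(y)=\int_v\ind[\ip{a}{y}<1]
\qquad\text{and}\qquad
\loss_v(y)=\int_v e^{-\ip{a}{y}}.
\]
Fix an optimal solution for $X$, and let $x^*$ be its vector of purchased resources. We use only the following facts about the three problems.

\begin{observation}\label{obs}
\leavevmode
\begin{enumerate}[(a),nosep]
\item $\int_v a_j\le c_j$ for every request $v$ and resource $j$.
\item Once $x\in\mathbb Z^m_{\ge0}$ has been bought, $v$ can be served at an additional \emph{backup} cost of at most $2\,\miss_v(x)$.
\item $\cost(x^*)+\sum_{v\in X}\miss_v(x^*)\le\OPT$, and $\kappa_v\le\OPT$ for all $v\in X$.
\end{enumerate}
\end{observation}

\begin{proof}
For a CIP, $\int_v a_j=\kappa_va_{v,j}\le c_j$. If $x$ satisfies $v$, then $\miss_v(x)=0$. Otherwise $\miss_v(x)=\kappa_v$, and we buy $\lceil1/a_{v,j}\rceil\le2/a_{v,j}$ copies of the column $j$ attaining $\kappa_v$.

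For facility location, $\int_v a_j=\max\{0,\kappa_v-d(j,v)\}\le c_j$. Also, $\miss_v(x)$ is the smaller of $\kappa_v$ and the cheapest connection from $v$ to a facility open in $x$. We can serve $v$ at either price.

This proves (a), (b), and the first part of (c). Finally, (a) gives $\kappa_v\le\miss_v(x^*)+\int_v\ip{a}{x^*}\le\miss_v(x^*)+\cost(x^*)\le\OPT$.
\end{proof}

We assume that all $c_j>0$ and that all online arrivals have $\kappa_v>0$.\footnote{By (a), a resource of cost zero contributes to none of the integrals. We omit its coordinate, which only decreases $m$, and keep it available for backups. If no coordinate remains, backups alone cost at most $2\,\OPT$ by (b) and (c). An arrival with $\kappa_v=0$ is served for free and skipped. A corrupted entry that cannot be served at all is given $\kappa_v=0$.}

\paragraph{Rounding.}
Our algorithm maintains a nondecreasing vector $y\in\mathbb R^m_{\ge0}$. It is \emph{charged} $\loss_v(y)$ at the moment it serves $v$. Let $\Obj$ denote the current value of $\cost(y)$ plus all charges so far.

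\begin{lemma}[Rounding]\label{lem:round}
Any such fractional algorithm can be rounded online to a feasible solution whose expected cost is at most $2e$ times the final value of $\Obj$.
\end{lemma}

\begin{proof}
Draw independent uniform $\theta_j\in[0,1)$ once, and maintain $x_j=\lfloor2y_j+\theta_j\rfloor$. Serve each request by a backup, which is paid for separately and changes neither $x$ nor $y$. Fix the fractional run, which is independent of $\theta$.

Each $x_j$ is a sum of independent $\{0,1\}$ variables, all but one of them constant, with total mean $2y_j$. So $\E[\cost(x)]=2\,\cost(y)$. A $\{0,1\}$ variable $\xi$ with mean $\mu$ satisfies $\E[e^{-b\xi}]=1-\mu(1-e^{-b})\le e^{-\mu b/2}$ for $b\in[0,1]$. Hence, for every row $a$,
\[
\Pr[\ip{a}{x}<1]\le e\cdot\E[e^{-\ip{a}{x}}]\le e\cdot e^{-\ip{a}{y}}.
\]
By Observation~\ref{obs}(b), the expected backup cost of $v$ is at most $2e\cdot\loss_v(y)$.
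\end{proof}

\paragraph{The Update.}
Let $y$ be a positive vector, and let $h$ assign a weight $h(a)\in[0,1]$ to each row. To \emph{update $y$ on $v$ with weight $h$} is to set, for all $j$ simultaneously,
\[
y_j\leftarrow y_j\Bigl(1+\frac{\gamma_j}{c_j}\Bigr),
\qquad\text{where }\gamma_j=\int_v h(a)\,a_j .
\]
We measure progress by the potential $\Phi(y)=\sum_j c_jx_j^*\ln y_j$.

\begin{lemma}[Update]\label{lem:update}
The update raises $\cost(y)$ by exactly $\int_v h(a)\ip{a}{y}$. It raises $\Phi(y)$ by at least $\frac12\bigl(\int_v h(a)-\miss_v(x^*)\bigr)$.
\end{lemma}

\begin{proof}
The cost rises by $\sum_j\gamma_jy_j$, which is the first claim. By Observation~\ref{obs}(a), $\gamma_j/c_j\in[0,1]$, so $c_j\ln(1+\gamma_j/c_j)\ge\gamma_j/2$. Thus $\Phi$ rises by at least $\frac12\sum_j\gamma_jx_j^*=\frac12\int_v h(a)\ip{a}{x^*}$. Now use $h(a)\ip{a}{x^*}\ge h(a)-\ind[\ip{a}{x^*}<1]$.
\end{proof}

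\subsection{$p$-Sample Model}\label{sec:psample}

Let $u_j=1/(mc_j)$, so that $\cost(u)=1$. Powers of two may have negative exponents. The algorithm is as follows.

\begin{enumerate}
\item \emph{Offline phase.}
\begin{enumerate}[(a),nosep]
\item Draw $v_1,\ldots,v_s$ from the sample, one at a time. If $\ell$ distinct entries have been drawn so far, then with probability $\ell/n$ repeat a uniformly random one of them. Otherwise draw a uniformly random unused entry.
\item For a budget $M>0$, define the following vectors, to be computed when needed. Let $w^1=(M/H)\,u$. Obtain $w^{i+1}$ by updating $w^i$ on $v_i$ with weight $h(a)=\ind[\ip{a}{w^i}<1]$, and then scaling the result to have cost $M/H$. Put
\[
z(M)=\sum_{i=1}^s\frac{w^i}{i}
\qquad\text{and}\qquad
\warm(M)=2z(M)+Mu.
\]
Note that $\cost(\warm(M))=3M$, whatever the sample contains.
\end{enumerate}
\item \emph{Online phase.} When the first request $v$ arrives, let $M$ be the largest power of two that is at most $\kappa_v$, and let $y=\warm(M)$. For each request $v$, including the first:
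\begin{enumerate}[(a),nosep]
\item While $\Obj+\kappa_v>8M$, double $M$ and then add $\warm(M)$ to $y$.
\item Serve $v$ as in Lemma~\ref{lem:round}, incurring the charge $\loss_v(y)$. Then update $y$ on $v$ with weight $h(a)=e^{-\ip{a}{y}}$.
\end{enumerate}
\end{enumerate}

Step 2(b) raises $\Obj$ by
\begin{equation}\label{eq:step}
\int_v\bigl(1+\ip{a}{y}\bigr)e^{-\ip{a}{y}}\le\kappa_v.
\end{equation}
By induction, $\Obj\le8M$ at all times, and $\Obj\le4M+3M=7M$ just after $\warm(M)$ is added. In particular, the loop in step 2(a) stops as soon as a doubling makes $M\ge\kappa_v$, so the number of doublings is polynomial in the input length.

\subsubsection{Analysis}

Let $M^*$ be the least power of two that is at least $4H\cdot\OPT$. This number does not depend on the sample. From now on, $w^1,w^2,\ldots$ are the iterates for budget $M^*$. The first lemma bounds the loss left by every prefix of their harmonic sum.

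\begin{lemma}[Offline phase]\label{lem:sample}
Run the offline phase on the uncorrupted sample $S$. There is a random variable $W$ with $\E[W]\le(4\ln m+3)\,\OPT$ such that, in every outcome and for every $\tau\in\{1,\ldots,s\}$,
\[
\sum_{v\in X}\loss_v\Bigl(\sum_{i=1}^{\tau}\frac{w^i}{i}\Bigr)\le\frac{n}{\tau}\cdot W.
\]
\end{lemma}

\begin{proof}
Let $\mu_i=\miss_{v_i}(w^i)$. By Lemma~\ref{lem:update}, the $i$th update raises $\Phi$ by at least $\frac12(\mu_i-\miss_{v_i}(x^*))$, and raises the cost by at most $\mu_i$. Scaling back to cost $M^*/H\ge4\,\OPT$ then lowers $\Phi$ by at most $\cost(x^*)\ln(1+\mu_i/(4\,\OPT))\le\mu_i/4$. On the other hand, $w^{s+1}_j\le M^*/(Hc_j)=m\,w^1_j$ for all $j$, so the overall rise in $\Phi$ is at most $\OPT\ln m$. Therefore
\begin{equation}\label{eq:mistakes}
\sum_{i=1}^s\miss_{v_i}(w^i)\le4\,\OPT\ln m+2\sum_{i=1}^s\miss_{v_i}(x^*).
\end{equation}

The draws $v_1,\ldots,v_s$ are independent and uniform in $X$. Indeed, given the earlier draws, each of the $\ell$ requests already seen comes next with probability $1/n$. Since $S$ is uniform, the other $n-\ell$ requests share the remaining probability equally. In particular, $v_i$ is independent of $w^i$. Taking expectations in~\eqref{eq:mistakes}, and using $s\le n$ and Observation~\ref{obs}(c), we find that
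\[
W:=\frac1n\sum_{v\in X}\Bigl(\kappa_v+\sum_{i=1}^s\miss_v(w^i)\Bigr)
\quad\text{satisfies}\quad
\E[W]\le\OPT+4\,\OPT\ln m+2\,\OPT.
\]

Now fix $\tau$ and a row $a$, and let $q$ count the indices $i\le\tau$ with $\ip{a}{w^i}<1$. Each of the other $\tau-q$ indices $i$ contributes at least $1/i$ to $t:=\sum_{i\le\tau}\ip{a}{w^i}/i$. Hence
\[
t\ge\sum_{i=q+1}^{\tau}\frac1i\ge\ln\frac{\tau+1}{q+1},
\qquad\text{and so}\qquad
e^{-t}\le\frac{1+q}{\tau}\le\frac1\tau\Bigl(1+\sum_{i=1}^s\ind[\ip{a}{w^i}<1]\Bigr).
\]
Apply $\int_v$ and sum over $v\in X$.
\end{proof}

The second lemma is deterministic. It holds for every sample, corrupted or not, for all draws from that sample, and for every arrival order.

\begin{lemma}[Online phase]\label{lem:online}
Let $B=\sum_{v\in X}\loss_v(z(M^*))$. For every $\lambda\ge0$, the final value of $\Obj$ satisfies
\[
\Obj\le8M^*+64(1+\lambda)\ln(8m)\cdot\OPT+16e^{-\lambda}B.
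\]
\end{lemma}

\begin{proof}
If the final budget is at most $M^*$, then $\Obj\le8M^*$. Otherwise write the final budget as $2M$, so that $M\ge M^*$ and $\Obj\le16M$. The initial budget is at most $\OPT$, so the budget took the values $M^*$ and $M$ along the way. Consider the period in which it equals $M$, starting just after $\warm(M)$ is added. Throughout this period,
\[
y\ge2z(M^*)\qquad\text{and}\qquad Mu\le y\le8m\cdot Mu,
\]
where the upper bound follows from $\cost(y)\le8M$.

Let $L$ be the sum of the charges in the period. The potential rises by at most $\cost(x^*)\ln(8m)$ in the period, so Lemma~\ref{lem:update} and Observation~\ref{obs}(c) give
\[
L\le2\,\cost(x^*)\ln(8m)+\sum_{v\in X}\miss_v(x^*)\le2\ln(8m)\cdot\OPT.
\]

Inequality~\eqref{eq:key} is the fact that $2b\le e^b$ for all real $b$, applied to $b=t/2-\lambda$. We use it in~\eqref{eq:step} with $t=\ip{a}{y}\ge2\ip{a}{z(M^*)}$. It shows that a request $v$ served in the period raises $\Obj$ by at most
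\[
(1+2\lambda)\,\loss_v(y)+e^{-\lambda}\,\loss_v(z(M^*)).
\]
The period begins with $\Obj\le7M$. It ends with $\Obj>8M-\OPT$, since some request of $X$ triggers a doubling. Consequently,
\[
M\le\OPT+(1+2\lambda)L+e^{-\lambda}B\le4(1+\lambda)\ln(8m)\cdot\OPT+e^{-\lambda}B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:sample} with $\tau=s$ gives $B\le W/p$. So $\lambda=\ln(1/p)$ satisfies $e^{-\lambda}B\le W$. Since $M^*\le8H\cdot\OPT$, Lemma~\ref{lem:online} yields
\begin{equation}\label{eq:final}
\Obj\le64\bigl(H+(1+\lambda)\ln(8m)\bigr)\,\OPT+16W.
\end{equation}
The right side has expectation $O(\log(1/p)\log m+\log n)\cdot\OPT$, and Lemma~\ref{lem:round} finishes the proof.
\end{proof}

\subsection{$(p,k)$-Adversarially Robust Model}

We run the algorithm of Section~\ref{sec:psample} on $S'$, with no changes.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
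Pair each entry of $S'$ with the entry of $S$ it came from. For the analysis, run the offline phase on $S$ as well, always drawing the partner of the entry drawn from $S'$. Step 1(a) treats entries symmetrically and ignores their contents. Hence this second run has exactly the distribution considered in Lemma~\ref{lem:sample}. Let $w^i$ and $W$ refer to it.

Let $\tau$ be the index of the first draw that hits a replaced entry, or $\tau=s$ if there is none. The $i$th iterate depends only on the first $i-1$ draws, so the two runs share their first $\tau$ iterates. The real run therefore has $z(M^*)\ge\sum_{i\le\tau}w^i/i$, and Lemma~\ref{lem:sample} gives $B\le(n/\tau)W$. By Lemma~\ref{lem:online}, inequality~\eqref{eq:final} holds in every outcome with
\[
\lambda=\ln(n/\tau)=\ln(1/p)+\ln(s/\tau).
\]

Given $S$ and $S'$, each draw is uniform over the $s$ entries, so it hits a replaced entry with probability at most $k/s$. A union bound gives $\Pr[\tau<se^{-b}]\le ke^{-b}$ for all $b\ge0$. Thus
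\[
\E[\ln(s/\tau)]\le\int_0^\infty\min\{1,ke^{-b}\}\,db=1+\ln k.
\]
The right side of~\eqref{eq:final} is affine in $(\lambda,W)$, so any dependence between the two is irrelevant. Its expectation is $O(\log(k/p)\log m+\log n)\cdot\OPT$, and Lemma~\ref{lem:round} again finishes the proof.
\end{proof}

\section{Closing Remarks}

One update rule and one potential give the covering bounds of~\cite{HKLNP26}, with or without corruptions. Robustness takes little extra work because Lemma~\ref{lem:sample} holds for all prefixes at once and Lemma~\ref{lem:online} holds for all $\lambda$ at once.

Hebbar et al.\ ask in a footnote whether their random-order algorithm could be replaced by a generic offline approximation algorithm. Our proof does not invoke a random-order algorithm, but it does process the sample in a specific way, so it leaves that question open.

\paragraph{AI Disclosure.}
This paper, including its proofs, was produced by an AI system.

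\end{document}
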